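# Nonnegativity Preservation in the Doubling Algorithm for $M$-Matrix Riccati Equations Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubling algorithm for an $M$-matrix algebraic Riccati equation starts from a scalar transformation, and its monotone convergence rests on the nonnegativity of four initial matrices. Call a transformation admissible if these matrices exist and are nonnegative for all nonsingular $M$-matrices, of all orders, with given bounds on the diagonal. The transformations in use are admissible under simple inequalities on their parameters. We prove that no such description is possible in general. For a certain fixed, large $d$, no algorithm decides whether a polynomial of degree $d$ with rational coefficients is admissible. This holds even among arbitrarily small perturbations of the shift-and-shrink transformation that all separate the eigenvalues correctly. The admissible polynomials of degree $d$ do not form a semialgebraic set, and the order of the smallest counterexample has no computable bound. The same construction shows that it is undecidable whether given run probabilities belong to a stationary one-dependent binary process.

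**AMS subject classifications**: 15A24, 65F45, 03D35, 60G10

**Key words**: Doubling algorithm, nonsymmetric algebraic Riccati equation, $M$-matrix, shift-and-shrink transformation, Hilbert's tenth problem.

## 1 Introduction

Let $A\in\mathbb R^{m\times m}$, $D\in\mathbb R^{n\times n}$, and let $B,C$ have matching sizes. Put

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad \mathcal H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix}.$$

When $K$ is a nonsingular $M$-matrix, the $M$-matrix algebraic Riccati equation (MARE) and its dual,

$$XCX-AX-XD+B=0,\qquad YBY-DY-YA+C=0,\tag{1.1}$$

have minimal nonnegative solutions $\Phi$ and $\Psi$. A doubling algorithm applies a rational function $r$ to $\mathcal H$, represents the result by four matrices $E_0,F_0,G_0,H_0$, and then squares it repeatedly. With the normalization $r(0)=1$, the SDA [11], the SDA-ss [3] and the ADDA [19] use, respectively,

$$\frac{1-z/a}{1+z/a},\qquad 1-\frac z\gamma,\qquad \frac{1-z/b}{1+z/a}.$$

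These are the Cayley, shift-and-shrink and generalized Cayley transformations. In each case the initial matrices are nonnegative once the parameters dominate the appropriate diagonal entries of $K$. Monotone convergence and componentwise accuracy [13] are both derived from this property.

The ADDA is optimal among bilinear transformations [19], and doubling can be read as scaling and squaring for a matrix exponential [13]. Tang, Huang and Dong [17] asked whether transformations of higher degree can be used. They suggested that the essential requirement is to send the two groups of eigenvalues to opposite sides of the unit circle. For

$$r(z)=\frac{(1-z/\gamma)(1-z/b)}{1+z/a}\tag{1.2}$$

they proved the required sign pattern under several lower bounds on $\gamma$. The general problem behind their work is to describe all transformations that give this sign pattern.

The linear version of the problem is easy. A polynomial $r$ satisfies $r(D)\ge0$ for all $M$-matrices $D$ with diagonal at most $\beta$ exactly when $r(\beta-u)$ has nonnegative coefficients. This is the absolute monotonicity condition familiar from time stepping [5]. One might therefore expect a longer, but still finite, list of inequalities for (1.1).

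We show that there is no such list, and no decision procedure of any kind. To each normalized polynomial $P$ in $\nu$ variables of bounded degree we attach a polynomial transformation $r_P$, as close as we wish to $1-z/\gamma$. It gives nonnegative initial matrices for all MAREs with prescribed diagonal bounds if and only if $P\ge0$ on $\mathbb Z^\nu$ (Theorem 5.1). Undecidability then follows from the negative solution of Hilbert's tenth problem. Every $r_P$ separates the eigenvalues correctly.

Undecidability is known for products of freely chosen matrices [2, 4, 7] and for some dimension-free polynomial inequalities [8]. From that literature we borrow the idea of evaluating a polynomial by a product of unipotent matrices; see [2]. The new difficulty is that we may choose only one polynomial in one variable and cannot restrict the matrices on which it is tested. Every MARE that does not carry out the intended computation must therefore pass the test.

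Section 2 defines admissibility and collects known facts. Section 3 gives an exact, infinite criterion for it, which also yields the exact parameter range for (1.2). Section 4 encodes $P$ in scalar recurrences. Section 5 constructs $r_P$ and proves the main results.

**Notation.** Matrix inequalities are entrywise, and $\rho(\cdot)$ is the spectral radius. The coordinate projections onto the blocks of $D$ and $A$ are $\Pi_+$ and $\Pi_-$. We put $J=\Pi_+-\Pi_-$, so that $\mathcal H=JK$. For fixed $\alpha,\beta>0$, let $\mathcal M$ be the class of nonsingular $M$-matrices $K$, with arbitrary $m$ and $n$, such that all $A_{ii}\le\alpha$ and all $D_{ii}\le\beta$. Each $K\in\mathcal M$ equals $\Lambda-N$, where $\Lambda=\beta\Pi_++\alpha\Pi_-$ and $N\ge0$.

## 2 Admissible transformations and some lemmas

A *transformation* is a nonconstant real rational function $r=p/q$, with $p,q$ coprime and $r(0)=1$. Put

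$$U=q(\mathcal H)\Pi_++p(\mathcal H)\Pi_-,\qquad V=p(\mathcal H)\Pi_++q(\mathcal H)\Pi_-.$$

The initial matrices exist exactly when $U$ is nonsingular (see [17, Lemma 2.4]), and then

$$\Sigma_0=\Sigma_r(K)=\begin{pmatrix}E_0&G_0\\H_0&F_0\end{pmatrix}=JU^{-1}VJ.$$

Equivalently,

$$p(\mathcal H)\binom xy=q(\mathcal H)\binom{x'}{y'}\iff\binom{x'}{y}=\Sigma_0\binom{x}{y'}.\tag{2.1}$$

Multiplying $r$ by $c\ne0$ replaces $E_0,F_0$ by $cE_0,F_0/c$ and leaves $G_0,H_0$ unchanged. The nonpositive $E_0,F_0$ of [17] thus correspond to nonnegative ones here.

**Definition 2.1.** A transformation is *admissible* if $\Sigma_r(K)$ exists and is nonnegative for every $K\in\mathcal M$.

Chaining two relations of the form on the right of (2.1) and eliminating the middle pair of vectors gives the Redheffer product [16]

$$\Sigma'\star\Sigma''=\begin{pmatrix}E''(I-G'H'')^{-1}E'&G''+E''(I-G'H'')^{-1}G'F''\\H'+F'(I-H''G')^{-1}H''E'&F'(I-H''G')^{-1}F''\end{pmatrix}.\tag{2.2}$$

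The doubling algorithm is $\Sigma_{k+1}=\Sigma_k\star\Sigma_k$, and the blocks of $\Sigma_k$ are denoted by $E_k,F_k,G_k,H_k$.

The first lemma is standard [9, 10, 11].

**Lemma 2.1.** *For $K\in\mathcal M$, the matrices $R=D-C\Phi$ and $S=A-B\Psi$ are nonsingular $M$-matrices, $\rho(\Psi\Phi)<1$, and*

$$\mathcal H\binom I\Phi=\binom I\Phi R,\qquad\mathcal H\binom\Psi I=-\binom\Psi IS.$$

*Replacing $N$ by $\tau N$ with $0\le\tau\le1$ does not increase $\Phi$ or $\Psi$.*

Suppose that $\Sigma_k$, $\widehat R=p(R)q(R)^{-1}$ and $\widehat S=q(-S)p(-S)^{-1}$ exist. Inserting the two invariant subspaces in (2.1) and chaining gives the usual identities

$$\begin{aligned}E_k+G_k\Phi\widehat R^{2^k}&=\widehat R^{2^k},&G_k+E_k\Psi\widehat S^{2^k}&=\Psi,\\H_k+F_k\Phi\widehat R^{2^k}&=\Phi,&F_k+H_k\Psi\widehat S^{2^k}&=\widehat S^{2^k}.\end{aligned}\tag{2.3}$$

We also need Pringsheim's theorem and the Davis–Putnam–Robinson–Matiyasevich theorem [12].

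**Lemma 2.2.** *Let a rational function have nonnegative Taylor coefficients at $0$ and finite radius of convergence $u_0$. Then $u_0$ is a pole, and the function tends to $+\infty$ as $u\uparrow u_0$.*

**Lemma 2.3.** *There is an integer polynomial $W(c,\xi_1,\dots,\xi_\nu)$ such that no algorithm decides, given $c\in\mathbb N$, whether $W(c,\cdot)$ has a zero in $\mathbb Z^\nu$.*

Finally, for an array of numbers $x(i,j)$, $i<j$, define the *chain sums*

$$Z(i,j)=\sum_{i=i_0<i_1<\dots<i_h=j}(-1)^{j-i-h}\prod_{s=1}^hx(i_{s-1},i_s),\tag{2.4}$$

with $Z(i,i)=1$ and $Z(i,j)=0$ for $j<i$. Splitting off the last factor shows that $y_j=Z(i,j)$ satisfies

$$y_j=\sum_{s\ge1}(-1)^{s-1}x(j-s,j)\,y_{j-s}\tag{2.5}$$

for $j>i$. The *mirror array* $(i,j)\mapsto x(-j,-i)$ has chain sums $Z(-j,-i)$.

## 3 Initial process and convergence

At $N=0$ we have $U=q(\beta)\Pi_++p(-\alpha)\Pi_-$. If $q(\beta)p(-\alpha)\ne0$, the Neumann series for $U^{-1}$ gives, for small $\tau$,

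$$\Sigma_r(\Lambda-\tau N)=\sum_{l\ge0}\tau^l\sum_{w\in\{+,-\}^{l+1}}\pi_r(w)\,\Pi_{w_0}N\Pi_{w_1}\cdots N\Pi_{w_l}.\tag{3.1}$$

The scalars $\pi_r(w)$ do not depend on $N$, $m$ or $n$.

Given $w$, define the *path matrix* $K_w\in\mathcal M$ on the indices $0,\dots,l$ as follows. Index $i$ belongs to the block of $D$ if $w_i=+$ and to that of $A$ otherwise. The only nonzero entries of $N$ are $N_{i,i+1}=1$. If a block would be empty, add an isolated index to it. For $K_w$ the Neumann series terminates, and the $(0,l)$ entry of $\Sigma_r(K_w)$ is $\pi_r(w)$.

**Theorem 3.1.** *A transformation is admissible if and only if $q(\beta)p(-\alpha)\ne0$ and $\pi_r(w)\ge0$ for all words $w$. In that case, for every $K\in\mathcal M$, the doubling algorithm is well defined,*

$$0\le H_k\le H_{k+1}\le\Phi,\qquad0\le G_k\le G_{k+1}\le\Psi,$$

$$\Phi-H_k\le\widehat S^{2^k}\Phi\widehat R^{2^k},\qquad\Psi-G_k\le\widehat R^{2^k}\Psi\widehat S^{2^k},$$

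*and $\rho(\widehat R)<1$, $\rho(\widehat S)<1$.*

*Proof.* Necessity follows by taking $K=\Lambda$ and $K=K_w$. For sufficiency, put

$$r_+(u)=r(\beta-u),\qquad r_-(v)=1/r(v-\alpha).$$

For the scalar data $D=\beta-u$, $A=\alpha-v$, $B=0$, the identities (2.3) give

$$E_0=r_+(u),\qquad F_0=r_-(v),\qquad G_0=C\,\frac{1-r_+(u)r_-(v)}{\alpha+\beta-u-v}.$$

By (3.1), all three have nonnegative Taylor coefficients.

Suppose that $r_+$ has radius of convergence $u_0<\alpha+\beta$. Fix a small $v>0$ with $r_-(v)>0$ and $u_0+v<\alpha+\beta$. As a function of $u$, the quotient $G_0/C$ is analytic for $|u|<u_0$ and has nonnegative coefficients. Yet it tends to $-\infty$ as $u\uparrow u_0$, by Lemma 2.2. Hence $r_+$ has radius at least $\alpha+\beta$, and by symmetry so does $r_-$.

For $K\in\mathcal M$, the matrix $\beta I-R$ is nonnegative with spectral radius below $\beta$. Since $r_+$ is nonconstant, and the same reasoning applies to $S$,

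$$\begin{aligned}\widehat R&=r_+(\beta I-R)\ge0,&\rho(\widehat R)&<r_+(\beta)=1,\\\widehat S&=r_-(\alpha I-S)\ge0,&\rho(\widehat S)&<r_-(\alpha)=1.\end{aligned}\tag{3.2}$$

Now follow $\Lambda-\tau N$ for $0\le\tau\le1$, and suppose that $U$ first becomes singular at $\tau_0\le1$. By Lemma 2.2, the series (3.1) converges on $[0,\tau_0)$, so $\Sigma_0\ge0$ there. Then (2.3) gives

$$E_0\le\widehat R,\qquad F_0\le\widehat S,\qquad G_0\le\Psi,\qquad H_0\le\Phi.$$

By Lemma 2.1 and (3.2), the right-hand sides are bounded by their values at $\tau=1$. The rational function $\Sigma_0$ therefore has a finite limit at $\tau_0$, and $V=UJ\Sigma_0J$ persists there.

So at $\tau_0$ the range of $U$ contains that of $V$. It then contains the ranges of $p(\mathcal H)=V\Pi_++U\Pi_-$ and $q(\mathcal H)=U\Pi_++V\Pi_-$. These span the whole space because $p$ and $q$ are coprime, a contradiction. Thus $U$ is nonsingular on $[0,1]$, the series converges at $\tau=1$, and $r$ is admissible.

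Finally, if $\Sigma_k\ge0$, then (2.3) gives $G_k\le\Psi$ and $H_k\le\Phi$, so $\rho(G_kH_k)<1$. By (2.2), $\Sigma_{k+1}$ exists and is nonnegative, with $G_{k+1}\ge G_k$ and $H_{k+1}\ge H_k$. The error bounds follow from (2.3). $\square$

**Corollary 3.1.** *A transformation $\prod_i(1-z/b_i)\big/\prod_j(1+z/a_j)$ with positive $a_j,b_i$ is admissible if and only if all $a_j\ge\alpha$ and all $b_i\ge\beta$.*

*Proof.* Necessity holds because $r_\pm$ have no poles in $[0,\alpha+\beta)$. For $r=(1-z/b)/(1+z/a)$, where one parameter may be infinite, we have as in [13]

$$\Sigma_r(K)=\bigl(I+K(\Pi_+/a+\Pi_-/b)\bigr)^{-1}\bigl(I-K(\Pi_+/b+\Pi_-/a)\bigr).$$

This is nonnegative for $a\ge\alpha$ and $b\ge\beta$. By (2.1), products of such factors correspond to the product (2.2) for small $N$. The off-diagonal blocks vanish at $N=0$, so expanding the inverses in (2.2) preserves nonnegativity of the coefficients in (3.1). $\square$

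In particular, (1.2) is admissible with $a=\alpha$ and $b=\gamma=\beta$. For nonsingular $K$, this justifies the best choice of $\gamma$ identified, but left open, in [17].

For polynomials, the numbers $\pi_r(w)$ are chain sums of divided differences.

**Lemma 3.1.** *Let $f$ be a nonconstant polynomial with positive coefficients and $f(\sigma)=1$, where $\sigma>0$. Put*

$$r(z)=\frac{f(\theta(\beta-z))}{f(\theta\beta)},\qquad\theta=\frac\sigma{\alpha+\beta}.\tag{3.3}$$

*For $w=w_0\cdots w_l$ with $l\ge1$, let $0=l_0<\dots<l_n=l$ list the two end positions and all positions of a minus sign. Let $\zeta_i=0$ if $w_i=+$ and $\zeta_i=\sigma$ otherwise. Then $\pi_r(w)$ is a positive multiple of $Z(0,n)$ for the array*

$$x(i,j)=f[\zeta_{l_i},\zeta_{l_i+1},\dots,\zeta_{l_j}].$$

*Proof.* We may drop the positive factor $1/f(\theta\beta)$. For $K_w$, the matrix $\theta(\beta I-\mathcal H)=\sigma\Pi_-+\theta JN$ is bidiagonal. By Opitz's formula [14], $\mathcal R=f(\theta(\beta I-\mathcal H))$ is upper triangular with

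$$\mathcal R_{ij}=\theta^{j-i}w_i\cdots w_{j-1}\,f[\zeta_i,\dots,\zeta_j],$$

where the signs are read as $\pm1$. From (2.1),

$$F_0=\mathcal R_{--}^{-1},\quad G_0=\mathcal R_{+-}F_0,\quad H_0=-F_0\mathcal R_{-+},\quad E_0=\mathcal R_{++}-\mathcal R_{+-}F_0\mathcal R_{-+}.$$

The block $\mathcal R_{--}$ has unit diagonal. Expanding its inverse writes the $(0,l)$ entry of $\Sigma_0$ as a sum over increasing chains from $0$ to $l$ whose interior indices carry a minus sign. A chain with $h$ links has the sign $w_0(-1)^{h-1}$. Its entries of $\mathcal R$ supply the further factor $\theta^lw_0\cdots w_{l-1}=\theta^lw_0(-1)^{n-1}$. The product is $\theta^l(-1)^{n-h}$, in agreement with (2.4). $\square$

## 4 Scalar recurrences encoding a polynomial

Fix $\nu,e\ge1$. Let $\mathcal P$ be the space of real polynomials in $\nu$ variables of degree at most $e$. Let $\mathcal B\subset\mathcal P$ be the compact set of those with all coefficients in $[-1,1]$. Put

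$$\mu=\dim\mathcal P+1,\qquad L=\mu+1,\qquad T=2\mu>L.$$

We choose three positive rational parameters in order: $\kappa$ sufficiently small, then $\delta$ sufficiently small, and in Section 5, $\Omega$ sufficiently large. None depends on $P\in\mathcal B$. Throughout, $t=\kappa^5$, and the constants in $O(\cdot)$ depend only on $\nu$ and $e$.

The first lemma concerns recurrences close to $y_j=2y_{j-1}-y_{j-2}$.

**Lemma 4.1.** *Let an array on $\mathbb Z$ have nonnegative chain sums, vanish for $j-i>L$, and satisfy*

$$x(j-1,j)=2+O(t),\quad x(j-2,j)=1+O(t),\quad x(j-s,j)=O(t)\quad(s\ge3).\tag{4.1}$$

*Let $y_{1-L},\dots,y_0$ be positive with $y_{j-1}\le3y_j$, and continue the sequence by (2.5). If $y_1\ge(1+\kappa/40)y_0$, then*

$$y_j\ge(1-\kappa^2)y_{j-1}>0\qquad(j\ge1).\tag{4.2}$$

*Proof.* We first prove (4.2) under different assumptions: all $y_j$ are nonnegative, $y_0>0$, and the initial values satisfy $y_{j-1}\le3y_j$.

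Let $j\ge1$ and suppose that $y_{i-1}\le3y_i$ for all $i<j$. Then

$$0\le y_{j+1}=(2+O(t))y_j-(1+O(t))y_{j-1},$$

so $y_j\ge y_{j-1}/3$. By induction, $\varrho_j=y_j/y_{j-1}\ge1/3$ for all $j\ge1$. Hence

$$\varrho_{j+1}=2-\frac1{\varrho_j}+O(t)=\varrho_j-\frac{(1-\varrho_j)^2}{\varrho_j}+O(t).$$

If some $\varrho_j<1-\kappa^2$, the ratios decrease by at least $\kappa^4/2$ at every later step, which is impossible. This proves (4.2) under the new assumptions.

Apply this result to the chain sums of the mirror array. It gives

$$Z(i-1,j)\ge(1-\kappa^2)Z(i,j)>0\qquad(i\le j).\tag{4.3}$$

Now take the sequence in the statement. By linearity, for $j\ge1$,

$$y_j=\sum_{i=1}^Lb_iZ(i,j),\qquad b_i=\sum_{l\le0}(-1)^{i-l-1}x(l,i)y_l.$$

Here $b_1=y_1$, $b_2=-(1+O(t))y_0$, and $b_i=O(t)y_0$ for $i\ge3$. By (4.3),

$$y_j\ge Z(1,j)\Bigl(y_1-\frac{1+O(t)}{1-\kappa^2}\,y_0\Bigr)>0.$$

The first part of the proof now gives (4.2). $\square$

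A *command* is a triple $\mathsf c=(\xi,\iota,\eta)\in\{-1,0,1\}^\nu\times\{0,1\}\times\{0,1\}$. A *letter* is a pair $(i,\mathsf c)$ with *phase* $i\in\{0,\dots,T-1\}$. The letters form a finite directed graph with arcs

$$(i,\mathsf c)\to(i+1,\mathsf c)\quad(i<T-1),\qquad(T-1,\mathsf c)\to(0,\mathsf c')\quad\text{for all }\mathsf c'.$$

A *walk* always follows the direction of the arcs. Every finite walk extends to a two-sided infinite walk $(\omega_n)$. After a shift of the index, such a walk is given by an arbitrary command sequence $(\mathsf c_j)$ through $\omega_{jT+i+L}=(i,\mathsf c_j)$.

**Lemma 4.2.** *For each letter $\omega$ and $1\le s\le L$ there is a rational function $c_s(\omega)$ over $\mathbb Q$ of the coefficients of $P$, regular on $\mathcal B$, such that the following hold for $P\in\mathcal B$.*

*(a) $c_1(\omega)=2+O(t)$, and $c_s(\omega)=t^{s-2}(1+O(t))$ for $2\le s\le L$.*

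*(b) Attach to each two-sided infinite walk the array $x(n-s,n)=c_s(\omega_n)$, taken to be zero for $s>L$. All chain sums of all these arrays are nonnegative if and only if $P\ge0$ on $\mathbb Z^\nu$.*

*Proof.* Fix a rational linear isomorphism $Q\mapsto\widehat Q$ from $\mathcal P$ onto the $\mu$-periodic sequences with mean zero, and put $\|Q\|=\max_i|\widehat Q(i)|$. Let $P_\delta=\delta^{e+1}P(\cdot/\delta)$. This is polynomial in $\delta$ and vanishes at $\delta=0$.

For commands $\mathsf c_j=(\xi_j,\iota_j,\eta_j)$, consider the linear system on the $L$-dimensional space $\mathbb R^2\times\mathcal P$ given by

$$\begin{aligned}u_{j+1}&=u_j+Tv_j,\\v_{j+1}&=v_j+\delta\eta_jQ_j(0),\\Q_{j+1}&=t^TQ_j(\cdot+\delta\xi_j)+\iota_ju_jP_\delta,\end{aligned}\tag{4.4}$$

with output

$$y_{jT+i}=u_j+iv_j+(-t)^i\widehat Q_j(i),\qquad0\le i<T.\tag{4.5}$$

Thus $\iota$ stores a copy of $P$, $\xi$ translates the stored copies, and $\eta$ adds their value to the slope $v$. Explicitly,

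$$\begin{aligned}Q_j(0)={}&t^{Tj}Q_0\bigl(\delta(\xi_0+\dots+\xi_{j-1})\bigr)\\&+\delta^{e+1}\sum_{i=0}^{j-1}\iota_iu_i\,t^{T(j-1-i)}P(\xi_{i+1}+\dots+\xi_{j-1}).\end{aligned}\tag{4.6}$$

We take $\delta$ so small that the maps $Q\mapsto t^TQ(\cdot+\delta\xi)$ have norm at most $1/2$ and $\|P_\delta\|\le1/(8T)$.

*Step 1: the coefficients.* For $\delta=0$ the outputs are the sequences $u+nv+(-t)^n\widehat Q(n)$. These are exactly the solutions of $\sum_{s=0}^L(-1)^s\chi_sy_{n-s}=0$, where

$$\chi(z)=\sum_{s=0}^L(-1)^s\chi_sz^s=(1-z)^2\sum_{i=0}^{\mu-1}(-tz)^i.$$

Here $\chi_1=2+t$, and $\chi_s=t^{s-2}(1+O(t))$ for $2\le s\le L$.

For general $\delta$, write $n-L=jT+i$ with $0\le i<T$. The values $y_{n-L},\dots,y_n$ are linear functions of $(u_j,v_j,Q_j)$. Since $L<T$, these functions depend on the walk only through $\omega_n=(i,\mathsf c_j)$. The first $L$ of them are linearly independent at $\delta=0$, and hence for small $\delta$, uniformly on $\mathcal B$. Cramer's rule gives

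$$y_n=\sum_{s=1}^L(-1)^{s-1}c_s(\omega_n)y_{n-s},\tag{4.7}$$

where $c_s(\omega)\to\chi_s$ uniformly as $\delta\to0$. This proves (a). It also shows that every solution of (4.7) with $L$ prescribed consecutive initial values is an output of (4.4).

*Step 2: the case $P\ge0$ on $\mathbb Z^\nu$.* Fix $i$ and regard $Z(i,\cdot)$ as an output. For $\delta=0$, the number $Z(i,i+n)$ is the coefficient of $z^n$ in $1/\chi(z)$. Write

$$\frac{(1-z)^2}{\chi(z)}=\frac{1+tz}{1-(-tz)^\mu}=\sum_{l\ge0}b_lz^l,\qquad b_0=1,\quad|b_l|\le t^l.$$

Then

$$Z(i,i+n)=\sum_{l\ge0}b_l(n+1-l)+O(t^{n+2})\qquad(n\ge0).$$

The first term is the linear part of the output and equals $(n+1)(1+O(t))$. The remainder is its decaying part. At the first $j$ with $jT\ge i$ we therefore have $u_j,v_j\ge1-O(t)$ and $\|Q_j\|=O(t^2)$.

Up to that time, only finitely many configurations of phases and commands can occur. By continuity and compactness, for small $\delta$ we still have $Z(i,n)>0$ for $i\le n<jT$, together with $u_j,v_j\ge3/4$ and $\|Q_j\|\le1/8$. Renumber this $j$ as $0$.

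We claim that for all $j\ge0$,

$$u_j\ge3/4,\qquad v_j\ge1/2,\qquad\|Q_j\|\le u_j/4.$$

If this holds through $j$, then $u_{j+1}\ge u_j$ and $\|Q_{j+1}\|\le u_j/8+u_j/8$. Through time $j$, the sum in (4.6) is nonnegative, while the first term at time $l$ is $O(2^{-l})$. Hence $v_{j+1}\ge3/4-O(\delta)\ge1/2$. This proves the claim, and (4.5) shows that all later outputs are positive.

*Step 3: the case $P(\xi^*)<0$ for some $\xi^*\in\mathbb Z^\nu$.* Choose commands of some period $2\ell$ with

$$\xi_0=0,\qquad\xi_1+\dots+\xi_{\ell-1}=\xi^*,\qquad\xi_{\ell+i}=-\xi_i.$$

Set $\iota_i=1$ exactly for $i\equiv0$, and $\eta_j=1$ exactly for $j\equiv\ell$, modulo $2\ell$. Whenever $\iota_i=\eta_j=1$ and $i<j$, the argument of $P$ in (4.6) is $\xi^*$.

Start from $(u_0,v_0,Q_0)=(1,1,0)$. While the $u_i$ stay positive, the slope $v$ is nonincreasing. If they stayed positive forever, $v$ could never become negative, so all $u_i\ge1$. But then $v$ would fall by at least a fixed positive amount in each period, a contradiction.

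Let $j$ be the first index with $u_j\le0$. Then $v_j\le v_{j-1}<0$. Monotonicity of the slope gives $u_i\le T(j-i)|v_{j-1}|$ for $i<j$. Therefore

$$\|Q_j\|\le\frac1{8T}\sum_{i<j}2^{-(j-1-i)}u_i\le\frac{|v_{j-1}|}2,\qquad y_{jT+1}\le u_j+v_j+\|Q_j\|<0.$$

On the other hand, this output begins with $y_n=n+1$ for $0\le n\le L$, and $1/L\ge\kappa/40$. If all chain sums of the walk were nonnegative, Lemma 4.1 would make the output positive forever. So some chain sum is negative. $\square$

## 5 The transformation and undecidability

We now store all the numbers $c_s(\omega)$ in one univariate polynomial. Let $M$ be the number of letters. Identify the $i$th letter with the integer $(L+1)^{M+1}+(L+1)^i$, and put

$$d=(L+1)^{M+2}-1.$$

A sum of letters is at most $d$ exactly when it has at most $L$ terms. In that case its digits in base $L+1$ determine the terms, up to order.

Call $k\in\{1,\dots,d\}$ *special of size $s$* if it is a sum of $s$ letters. Define

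$$g_k=\begin{cases}c_s(\omega),&k\text{ is the sum of a walk of }s\text{ letters ending in }\omega,\\1/2,&k\text{ is any other special number of size }2,\\\kappa,&k\text{ is any other special number of size }3,\\t^{s-2},&k\text{ is any other special number of size }s\ge4,\\\Omega^{d+1-k},&k\text{ is not special}.\end{cases}\tag{5.1}$$

The first line is unambiguous. The phases of a walk of $s\le L<T$ letters are distinct and form a proper cyclic interval, so the sum determines the last letter.

The other lines ensure that every departure from a walk or a reversed walk raises the slope by enough to absorb the errors it causes. The next lemma makes this precise.

**Lemma 5.1.** *Let $a_1,\dots,a_n$ be positive integers. Let $x(i,j)$, $0\le i<j\le n$, be an array with the following properties, where $k=a_{i+1}+\dots+a_j$:*

*(i) $x(i,j)=0$ if $k>d$, and $x(i,j)=g_k+O(1/\Omega)$ otherwise;*

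*(ii) $x(i,j)=g_k$ if $k\le d$, $0<i<j<n$, and $a_{i+1},\dots,a_j$ are all letters.*

*If $P\ge0$ on $\mathbb Z^\nu$, then $Z(0,n)\ge0$. If all $a_i=1$, then $Z(0,n)\ge0$ for every $P\in\mathcal B$.*

*Proof.* If some $a_i>d$, every term of $Z(0,n)$ vanishes. Assume that all $a_i\le d$. Put $\lambda(a)=1$ for a letter and $\lambda(a)=g_a/2$ otherwise. Divide $x(i,j)$ by $\lambda(a_{i+1})\cdots\lambda(a_j)$, and call the new array $x$ again. This preserves (ii) and the signs of all chain sums. For large $\Omega$ the array is nonnegative, and $x(j-1,j)=2+O(t)$.

*Step 1: sizes of the entries.* Consider an entry covering at least two of the $a_i$, with total $k\le d$.

Suppose that one of these parts, say $a$, is not special. The numerator is at most $2\Omega^{d-a}$, while $\lambda(a)=\Omega^{d+1-a}/2$. The other divisors are bounded below independently of $\Omega$. So the entry is at most $t$ for large $\Omega$.

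Otherwise the parts are special, with sizes $s_1,s_2,\dots$, and $k$ is special of size $s=\sum s_i$. The divisor for a part of size $s_i$ is at least $t^{s_i-\min(s_i,2)}/4$. There are three cases.

- If $s\ge4$, the entry is $O\bigl(t^{\sum\min(s_i,2)-2}\bigr)=O(t)$.
- If $s=3$, the entry is $O(\kappa)$.
- If $s=2$, the parts are two letters. The entry is $1+O(t)$ if an arc joins them in either direction, and $1/2+O(t)$ otherwise.

Call $j$ a *break* in each of the following situations:

1. $j=1$;
2. $j\ge2$, and $a_{j-1},a_j$ are not two letters joined by an arc;
3. $j\ge3$, and $a_{j-2},a_{j-1},a_j$ are letters joined by two arcs that both enter or both leave $a_{j-1}$.

In situation 2 we have $x(j-2,j)\le2/3$. In situation 3 the letters $a_{j-2}$ and $a_j$ have the same phase, so the three letters form no walk in any order. Hence $x(j-3,j)\ge\kappa/2$.

*Step 2: the induction.* Put $y_j=Z(0,j)$ and $\varrho_j=y_j/y_{j-1}$. We prove that

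$$1-\kappa^2\le\varrho_j\le3\qquad(1\le j<n)\tag{5.2}$$

and that $\varrho_n>0$. First, $\varrho_1=2+O(t)$. Let $2\le j\le n$, and assume (5.2) for smaller indices. At most $d$ terms occur in (2.5), so Step 1 gives

$$\varrho_j=2-\frac{x(j-2,j)}{\varrho_{j-1}}+\frac{x(j-3,j)}{\varrho_{j-1}\varrho_{j-2}}+O(t),\tag{5.3}$$

where the third term is absent for $j=2$. In particular,

$$0<2-\frac1{\varrho_{j-1}}-O(t)\le\varrho_j\le3.\tag{5.4}$$

This settles $j=n$. It remains to prove the lower bound in (5.2) for $j<n$.

Let $j_0\le j$ be the last break. We have $\varrho_{j_0}\ge1+\kappa/20$. This is immediate in situations 1 and 2, and in situation 3 formula (5.3) gives $\varrho_{j_0}\ge1+\kappa/18-O(\kappa^2)$.

By (5.4), a lower bound $1+\epsilon$ with $0\le\epsilon\le\kappa$ loses only $O(\kappa^2)$ in one step. Hence

$$\varrho_i\ge1+\kappa/40\qquad\bigl(j_0\le i\le\min(j,j_0+L)\bigr).\tag{5.5}$$

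This completes the induction step if $j\le j_0+L$. So far no sign condition on $P$ has been used. When all $a_i=1$, every index is a break, so the last assertion of the lemma follows.

Now let $j>j_0+L$ and $P\ge0$ on $\mathbb Z^\nu$. There is no break in $(j_0,j]$, so $a_{j_0},\dots,a_j$ is a walk or the reversal of one. Extend it in both directions. By (i), (ii) and (5.1), the rows $j_0+L,\dots,j$ of our recurrence agree exactly with those of an array from Lemma 4.2, or of its mirror array. Indeed, an entry in these rows that covers more than $L$ parts includes $L+1$ letters, and so vanishes.

That array satisfies (4.1) and has nonnegative chain sums. Apply Lemma 4.1 with the initial values $y_{j_0},\dots,y_{j_0+L-1}$. Its hypotheses follow from (5.5), and it gives $\varrho_j\ge1-\kappa^2$. $\square$

**Theorem 5.1.** *Let $\nu,e\ge1$, and let $d=d(\nu,e)$ be as above. Let $\alpha,\beta>0$ be rational, $\gamma\ge\beta$ and $\varepsilon>0$. There is a map $P\mapsto r_P$ from $\mathcal B$ to the polynomial transformations of degree $d$ with the following properties.*

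*(a) The coefficients of $r_P$ are rational functions over $\mathbb Q$ of those of $P$, regular on $\mathcal B$. They differ from the coefficients of $1-z/\gamma$ by less than $\varepsilon$.*

*(b) If $P\ge0$ on $\mathbb Z^\nu$, then $r_P$ is admissible.*

*(c) Otherwise there is an irreducible $K\in\mathcal M$ for which $H_0$ exists and has a negative entry.*

*(d) For all $P\in\mathcal B$ and $K\in\mathcal M$, the map $r_P$ sends the eigenvalues of $\mathcal H$ in the right half-plane strictly inside the unit circle, and the others strictly outside.*

*Proof.* After a slight increase of $\gamma$ and a decrease of $\varepsilon$, we may assume that $\gamma>\beta$ is rational. Put

$$\sigma=\frac{\alpha+\beta}{\alpha+\gamma}\,\Omega^{-d}.$$

For $f(\zeta)=\sum_{k=0}^dh_k\zeta^k$, the divided difference on $k+1$ nodes, of which $b$ equal $\sigma$ and the rest equal $0$, is

$$h(k,b)=h_k+\sum_{i=1}^{d-k}\binom{b+i-1}{i}\sigma^ih_{k+i}.$$

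Define $f$ by the unit triangular system

$$\begin{aligned}h(0,1)&=1,\\h(k,s+1)&=g_k&&(k\text{ special of size }s),\\h(k,0)&=g_k&&(k\ge1\text{ not special}).\end{aligned}\tag{5.6}$$

The first equation says that $f(\sigma)=1$. Let $r_P$ be given by (3.3).

(a) We have $h_1=\Omega^d$, and $g_k\le\Omega^{d-1}$ for $k\ge2$. For large $\Omega$, back substitution gives $|h_k|\le2\Omega^{d-1}$ for $k\ge2$. Since $\sigma\le\Omega^{-d}$,

$$h(k,b)=g_k+O(1/\Omega)\qquad(1\le k\le d,\ 0\le b\le k+1).\tag{5.7}$$

As $\Omega\to\infty$, uniformly on $\mathcal B$ and coefficient by coefficient,

$$h_0\to\frac{\gamma-\beta}{\alpha+\gamma},\qquad f(\theta(\beta-z))\to\frac{\gamma-z}{\alpha+\gamma}.$$

So for large $\Omega$ all $h_k$ are positive and $r_P$ is within $\varepsilon$ of $1-z/\gamma$. Rational dependence on $P$ follows from Lemma 4.2, (5.1) and (5.6).

(b) Words of length one have positive coefficients $\pi_{r_P}(w)$. For a longer word, take the array of Lemma 3.1 and put $a_i=l_i-l_{i-1}$. Condition (i) of Lemma 5.1 follows from (5.7) and $\deg f=d$. An entry with $0<i<j<n$ has exactly $j-i+1$ nodes at $\sigma$, so condition (ii) follows from (5.6). Thus all $\pi_{r_P}(w)\ge0$, and Theorem 3.1 applies.

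(c) By Lemma 4.2, some finite walk $a_1,\dots,a_n$ has a negative chain sum. Take the word that begins and ends with a minus sign and has gaps $a_1,\dots,a_n$ between consecutive minus signs. By (5.6), its array is exactly that of the walk.

Append $d$ plus signs, which adds the part $a_{n+1}=d$. Every entry covering this part and another one vanishes. The chain sum is therefore multiplied by $h_d>0$ and stays negative. The new word $w$ begins with a minus and ends with a plus, so $\pi_{r_P}(w)<0$ is an entry of $H_0$ for $K_w$. Subtracting a small positive number from every off-diagonal entry of $K_w$ gives an irreducible example in $\mathcal M$.

(d) The polynomial $r_+$ has positive coefficients. The Taylor coefficients of $r_-$ are the numbers $\pi_{r_P}(-\cdots-)$, which are nonnegative by the last assertion of Lemma 5.1. Moreover, $r_-(v)$ is a positive multiple of $1/f(\sigma-\theta v)$ and has no pole in $[0,\alpha+\beta]$. By Lemma 2.2 its series converges there. Hence (3.2) holds. The eigenvalues of $\mathcal H$ are those of $R$ and $-S$, so (d) follows. $\square$

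**Theorem 5.2.** *There is an absolute constant $d$ with the following property. Fix rational $\alpha,\beta>0$, and fix $\gamma\ge\beta$ and $\varepsilon>0$. Let $\mathcal N$ be the set of polynomial transformations of degree $d$ whose coefficients are within $\varepsilon$ of those of $1-z/\gamma$.*

*(a) No algorithm decides whether a given $r\in\mathcal N\cap\mathbb Q[z]$ is admissible. This remains true if $r$ is promised to separate the eigenvalues as in Theorem 5.1(d).*

*(b) For inadmissible $r\in\mathcal N\cap\mathbb Q[z]$, the least order of a matrix violating Definition 2.1 is not bounded by any computable function of $r$.*

*(c) The admissible members of $\mathcal N$ do not form a semialgebraic set. That is, no finite Boolean combination of polynomial inequalities in the coefficients describes them.*

*Proof.* Take $W$ and $\nu$ from Lemma 2.3, and apply Theorem 5.1 with $e=2\deg W$.

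(a) Given $c\in\mathbb N$, divide $2W(c,\cdot)^2-1$ by the largest absolute value of its coefficients. The result $P$ lies in $\mathcal B$. It is nonnegative on $\mathbb Z^\nu$ exactly when $W(c,\cdot)$ has no integer zero. The map $P\mapsto r_P$ is one fixed list of rational functions over $\mathbb Q$, so it is computable. A test for admissibility would therefore contradict Lemma 2.3.

(b) For fixed $m$ and $n$, the requirement in Definition 2.1 is a first-order statement over the real field, and so is decidable [18]. A computable bound on the order would contradict (a).

(c) For real $c$, the polynomial $P_c=\bigl((\xi_1-c)^2-1/16\bigr)/(1+c^2)$ lies in $\mathcal B$. The transformation $r_{P_c}$ depends rationally on $c$, and it is admissible exactly when $\operatorname{dist}(c,\mathbb Z)\ge1/4$. This set has infinitely many components. The preimage of a semialgebraic set under a rational map has only finitely many. $\square$

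The construction has a consequence outside numerical analysis. A stationary process $(X_i)$ with values in $\{0,1\}$ is *one-dependent* if $(X_i)_{i<0}$ and $(X_i)_{i>0}$ are independent. Its law is determined by the run probabilities $p_j=\Pr(X_1=\dots=X_j=1)$. Aaronson, Gilat, Keane and de Valk [1] determined which values occur in a two-parameter family.

**Corollary 5.1.** *With $d$ as in Theorem 5.2, no algorithm decides, given rational $p_1,\dots,p_{d-1}$, whether some stationary one-dependent binary process has these run probabilities and $p_j=0$ for $j\ge d$.*

*Proof.* Put $p_0=1$. Such a process exists if and only if, for all positive integers $a_1,\dots,a_n$, the array $x(i,j)=p_{a_{i+1}+\dots+a_j-1}$ has $Z(0,n)\ge0$. See [15, Chapter 7], or [6, Theorem 4.1] and the remark following it, where $Z(0,n)$ is written as a Hessenberg determinant.

Take $p_{k-1}=g_k/g_1^k$ for $1\le k\le d$. The factors $g_1^{-k}$ do not affect the signs of chain sums. By Lemmas 4.2 and 5.1, the process exists exactly when $P\ge0$ on $\mathbb Z^\nu$. Now argue as in Theorem 5.2(a). $\square$

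## 6 Conclusions

The transformations that keep the doubling algorithm nonnegative for all MAREs with nonsingular $K$ and given diagonal bounds are described exactly by the inequalities $\pi_r(w)\ge0$. For products of the classical linear factors, including the transformation of [17], these reduce to bounds on the parameters. In general they cannot be replaced by any finite test, even at a fixed degree, arbitrarily near the shift-and-shrink transformation, and with correct separation of the eigenvalues.

The result concerns a guarantee for all orders at once, since for a single equation one can simply inspect the initial matrices. It does not say that an inadmissible transformation causes breakdown or divergence. Our degree $d$ is very large, and the smallest degree at which undecidability appears remains open.
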